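\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}

\title{A short proof of the Poisson Hypothesis for replica networks\\
of leaky and quadratic spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ randomly interacting replicas of a finite Galves--L\"ocherbach network
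with resets and with leaky or quadratic intrinsic dynamics. The initial states of the
replicas are independent and identically distributed, with finite mean. We give a short,
self-contained proof that, at each time in a bounded interval, the law of a neuron is
within $C/M$ in total variation of its law under the Poisson Hypothesis. For such initial
states this contains the bound $C/\sqrt M$ of Avitabile and Davydov. The proof writes the
error as an average of second differences of the replica semigroup, and bounds these
differences with one coupling.
\end{abstract}

\section{Introduction}

In a Galves--L\"ocherbach (GL) network \cite{GL}, each neuron spikes at a random rate
which is modified by the spikes of other neurons and reset by its own. The resulting
dependence between neurons rules out most explicit computations. The \emph{Poisson
Hypothesis} removes it, by feeding each neuron with independent Poisson inputs whose rates
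are the mean firing rates of its neighbours. Baccelli and Taillefumier \cite{BT}
conjectured that this regime is the limit of the \emph{replica-mean-field} (RMF) model, in
which $M$ copies of the network send their spikes to uniformly chosen copies.

Convergence was established in discrete time in \cite{BDT}. Davydov \cite{D24,D23} treated
continuous-time models whose intensities do not increase between inputs, under an
exponential moment assumption. His method combines a Chen--Stein bound with a law of large
numbers for the spike counts of the replicas, which comes from a fixed-point scheme on laws
of trajectories. Avitabile and Davydov \cite[Theorem 3.3]{AD} state a total variation bound
$C/\sqrt M$ for quadratic integrate-and-fire dynamics, and present it as their main
technical contribution. Their argument applies the method of \cite{D23} to a network with
an extra reset at a fixed threshold, and then removes the threshold with a tail estimate.

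The difficulty in the quadratic case is that intensities are heavy-tailed. Take an isolated
neuron that starts at $0$, follows $\tau\dot\lambda=b+\lambda^2$ and spikes at rate
$\lambda$. It reaches the level $v$ before its first spike with probability
\[
  \exp\Big(-\int_0^v\frac{\tau\lambda}{b+\lambda^2}\diff\lambda\Big)=(1+v^2/b)^{-\tau/2}.
\]
Thus every threshold is crossed with positive probability, and the almost sure identity
\cite[(4.9)]{AD} between the original and truncated dynamics cannot be taken literally.
Moreover $\int_0^T\E[\lambda(t)^2]\diff t=\infty$ when $\tau\le1$ and $T$ is large, so the
usual variance bound on the empirical firing rate is not available.

In this paper we prove the theorem of Avitabile and Davydov directly, for all $b,\tau>0$
and all finite times, with the better rate $1/M$. We take the replicas to be i.i.d.\ at
time zero, with finite mean. The definition in \cite{AD} mentions only exchangeability, but
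convergence can then fail (Remark~\ref{rem:counter}). Remark~\ref{rem:exch} gives a bound
for general exchangeable data. The size $K$ of the network is fixed throughout, and we do
not treat the separate limit $K\to\infty$ of \cite[Theorem 3.1]{AD}.

The proof has three steps: (i) the resets keep the population average of $\log(1+\lambda)$
bounded; (ii) hence two local perturbations of the RMF model rarely reach a common neuron,
so their effects are nearly additive; (iii) by Duhamel's formula, the error in the Poisson
Hypothesis is an average of such defects of additivity. We need no Poisson approximation
theorem, no law of large numbers for dependent replicas, no iteration on laws of
trajectories and no truncated network.

Several ideas are borrowed. Testing the backward equation of a particle system against the
product of the limit laws is the starting point of the duality method of Bresch, Duerinckx
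and Jabin \cite{BDJ}. Iterated differences in the initial data are used to measure chaos by
Duerinckx \cite{Du}. Our sets of influence are forward versions of the interaction graphs
with which Graham and M\'el\'eard \cite{GM} obtained total variation rates for bounded jump
operators. Resets are used to obtain a priori bounds by Fournier and L\"ocherbach
\cite{FL}, and our coupling is the Poisson embedding of \cite{BM}. What we add is the
combination of these ideas, and a Lyapunov function that controls the sets of influence
despite the heavy tails.

Section~\ref{sec:model} defines the limit model, Section~\ref{sec:main} introduces the
replicas and states the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Formal model definition}\label{sec:model}

Fix a set $D_K$ of $K\ge2$ sites, weights $w:D_K\times D_K\to\R$, reset values
$r:D_K\to\R_+$ and a time constant $\tau>0$. Put $c_{xy}=w(x,y)/(K-1)$.

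\begin{assumption}\label{ass}
For some $b>0$, either $\Phi(v)=b-v$ (leaky case) or $\Phi(v)=b+v^2$ (quadratic case). The
initial law $\mu$ of one network is a probability measure on $\R_+^{D_K}$ with finite first
moment.
\end{assumption}

A \emph{neuron at site $x$} has a c\`adl\`ag state $\lambda(t)\ge0$ which solves
$\tau\dot\lambda=\Phi(\lambda)$ between jumps. It \emph{spikes} with stochastic intensity
$\lambda(t-)$, and is then reset to $r(x)$. A \emph{kick} from a site $y\ne x$ moves its
state from $v$ to $(v+c_{xy})^+$. If $N$ counts the spikes and $\hat N_y$ the kicks from
$y$, then for $w\ge0$ these rules read
\begin{equation}\label{eq:neuron}
  \lambda(t)=\lambda(0)+\frac1\tau\int_0^t\Phi(\lambda(s))\diff s
  +\sum_{y\ne x}c_{xy}\hat N_y((0,t])+\int_0^t\big(r(x)-\lambda(s-)\big)N(\mathrm{d}s),
\end{equation}
as in \cite{AD}. For signed weights the positive part keeps the intensity nonnegative, and
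it has no effect when the solution of \eqref{eq:neuron} is already nonnegative. The two
models that we compare differ only in the origin of the kicks.

\begin{definition}[GL dynamics under the Poisson Hypothesis]\label{def:PH}
There is one neuron $\lambda^K(x,\cdot)$ at each site $x$, and the vector of initial states
has law $\mu$. For $y\ne x$, the kicks from $y$ to $x$ form a Poisson process of rate
\[
  \beta_y(t)=\E[\lambda^K(y,t)],
\]
which is required to be locally integrable. These Poisson processes are independent of each
other and of the initial states.
\end{definition}

In \cite{AD} the Poisson processes are indexed by sites and not by pairs of sites. This
makes no difference to the law of any one neuron. We write $|\beta|=\sum_y|\beta_y|$.

\section{Main results}\label{sec:main}

\begin{definition}[Replica-mean-field dynamics]\label{def:RMF}
Let $M\ge2$. There is one neuron $\lambda_m^{M,K}(x,\cdot)$ for each replica
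$m\in\{1,\dots,M\}$ and each site $x$. When neuron $(n,y)$ spikes, indices $(V_x)_{x\ne y}$
are drawn uniformly from $\{1,\dots,M\}\setminus\{n\}$, independently of each other and of
the past. The $K-1$ neurons $(V_x,x)$ are the \emph{targets} of the spike, and each
receives a kick from $y$.
\end{definition}

\begin{theorem}[Poisson Hypothesis for RMF dynamics]\label{th:main}
Let Assumption~\ref{ass} hold, and let the $M$ replicas start from independent states of
law $\mu$. For every $T>0$ there is $C<\infty$ such that, for all $M\ge2$, $t\le T$,
$m\le M$ and $x\in D_K$,
\[
  d_{TV}\big(\lambda_m^{M,K}(x,t),\lambda^K(x,t)\big)\le\frac CM .
\]
\end{theorem}

The proof, in Section~\ref{sec:proofmain}, applies to any process satisfying
Definition~\ref{def:PH}. The existence of such a process is implicit in \cite{AD}. For
completeness we verify it in Section~\ref{sec:proofwp}.

\begin{proposition}\label{prop:wp}
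Under Assumption~\ref{ass}, the dynamics of Definition~\ref{def:PH} exist for all times and
are unique in law.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We index the neurons of the RMF model by $i=(m,x)$, denote their states by $\lambda_i$, and
write $P_t$ for the RMF semigroup. Constants $C$ may depend on $T$, $\mu$ and the
parameters of the network, but never on $M$. The \emph{drift} of a process is the time
derivative of its compensator. A nonnegative process with nonpositive drift is a
supermartingale, by localisation and Fatou's lemma.

Fix $\kappa\ge1$ such that $\Phi(v)/\tau\le\kappa(1+v)^2$ for all $v\ge0$ and
$1+r(y)+\sum_{x\ne y}|c_{xy}|\le\kappa$ for all $y$. For a parameter
$h\in[3\kappa,\infty]$, set
\[
  \alpha=\frac1{2\kappa},\qquad g(v)=\min\{\log(1+v),h\}.
\]
The function $g$ is $1$-Lipschitz and vanishes at $0$. Between jumps, for almost every $t$,
\begin{equation}\label{eq:flow}
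  \frac{\mathrm d}{\mathrm dt}g(\lambda)\le\kappa\min\{1+\lambda,e^h\}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

We begin with an a priori bound.

\begin{lemma}\label{lem:apriori}
\emph{(a)} Start the RMF model from any fixed state. Let $N_t$ be the total number of
spikes up to time $t$, and let $H_t=N_t+\sum_ig(\lambda_i(t))$. There is no explosion, and
\[
  \P\Big(\sup_{t\le T}H_t\ge H_0+aM\Big)\le e^{-M},
\]
where $a$ does not depend on $h$, on $M$ or on the initial state.

\emph{(b)} A single neuron that receives Poisson kicks at locally integrable rates
$\beta_y$ does not explode, and with $c_0=2e^{3\kappa}$,
\[
  \E[(1+\lambda(t))^\alpha]\le\E[(1+\lambda(0))^\alpha]
  \exp\Big(c_0t+\int_0^t|\beta(s)|\diff s\Big).
\]
\end{lemma}

\begin{proof}
When a neuron in state $v$ spikes, the increment of $H$ is at most $\kappa-g(v)$. By
\eqref{eq:flow}, the drift of $e^{\alpha H}$ is therefore at most
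$e^{\alpha H}\sum_i\rho(\lambda_i)$, where
\[
  \rho(v)=\frac{1+v}2+v\big(e^{1/2-\alpha g(v)}-1\big).
\]
If $g(v)\ge3\kappa$, the exponential is at most $e^{-1}$ and $\rho(v)\le1/2$. Otherwise
$1+v<e^{3\kappa}$. In both cases $\rho(v)\le c_0$. Hence $\exp(\alpha H_t-c_0KMt)$, stopped
when $H\ge H_0+\ell$ for the first time, is a supermartingale. So this happens by time $T$
with probability at most $\exp(c_0KMT-\alpha\ell)$. Taking $h=\infty$ and $\ell\to\infty$
shows that the states and the number of spikes stay finite. Taking $\ell=aM$ with
$a=(c_0KT+1)/\alpha$ gives (a).

For (b), repeat the computation for one neuron, with $h=\infty$. A kick raises $H$ by at
most $\kappa$, so the kicks add at most $(e^{1/2}-1)|\beta|\le|\beta|$ to $\rho$.
\end{proof}

Fix a site $x_0$ and a Borel set $B\subset\R_+$, and let
\[
  F(z)=\sum_{m=1}^M\one_B(z_{m,x_0})\in[0,M].
\]
The next lemma says that two local perturbations act almost additively on $P_tF$.

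\begin{lemma}\label{lem:second}
For every $A>0$ there is a constant $C$, independent of $B$, with the following property.
Let $z$, $z+\xi$ and $z+\eta$ be states of the RMF model, where $\sum_i\log(1+z_i)\le AM$
and where $\xi,\eta$ have disjoint supports of total size at most $2K$. Then for $t\le T$,
\begin{equation}\label{eq:second}
  \big|P_tF(z+\xi+\eta)-P_tF(z+\xi)-P_tF(z+\eta)+P_tF(z)\big|\le\frac CM .
\end{equation}
\end{lemma}

\begin{proof}
Since $a$ does not depend on $h$, we can choose
\[
  L=A+1+a,\qquad h=2(K+4L)+4\kappa+3,\qquad J=K(1+4h).
\]
The left side of \eqref{eq:second} is at most $2M$, so we may assume that $M\ge2Kh$.

\emph{The coupling.} Run four copies $\lambda^j$, $j\in\{00,10,01,11\}$, of the RMF model,
started from $z$, $z+\xi$, $z+\eta$ and $z+\xi+\eta$. To drive them, give each neuron $i$
an independent unit Poisson process on $\R_+^2$ whose points are marked with independent
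choices of targets. At a point $(s,\theta)$, neuron $i$ spikes in the copies for which
$\theta\le\lambda_i^j(s-)$. We call the point an \emph{event of $i$} if there is at least
one such copy. Events of $i$ occur at rate $\lambda_i^*=\max_j\lambda_i^j$, and a copy
attaining this maximum spikes at each of them.

Let $I^1$ and $I^2$ be growing sets of neurons, initially the supports of $\xi$ and $\eta$.
At each event of a neuron of $I^k$, its targets are added to $I^k$. By induction on the
events, the state $\lambda_i^j$ of a neuron $i\notin I^k$ does not depend on the $k$th digit
of $j$. So only neurons of $I^1\cap I^2$ contribute to
$F(\lambda^{11})-F(\lambda^{10})-F(\lambda^{01})+F(\lambda^{00})$, and it suffices to prove
\begin{equation}\label{eq:goal}
  \E|I^1_t\cap I^2_t|\le C/M .
\end{equation}
In each copy $H_0\le AM+2Kh\le(A+1)M$. Let $\sigma$ be the first time at which $H\ge LM$ in
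some copy. Lemma~\ref{lem:apriori}(a) gives $\P(\sigma\le T)\le4e^{-M}$.

\emph{The Lyapunov function.} Put $I=I^1\cup I^2$ and
$\chi=\one_{\{I^1\cap I^2\ne\emptyset\}}$, and define
\[
  \psi_i=1+\sum_jg(\lambda_i^j),\qquad Y=J^2+\sum_{i\in I}\psi_i,\qquad \Psi=Y^3+M\chi Y .
\]
Then $|I|\le Y$ and $|I^1\cap I^2|\le\Psi/M$. Before $\sigma$ we also have
$\sum_i\psi_i\le(K+4L)M$, the sum being over all neurons.

Write $\Delta$ for the increment at an event and $\E_V$ for the average over its targets.
All other quantities are evaluated just before the event. An event involves $K$ neurons, so
$|\Delta Y|\le J$. A given neuron is a target with probability at most $2/M$, so some
target lies in $I$ with probability at most $2Y/M$. Only then can $\chi$ change. Since
$J\le J^2\le Y$, we have $\Delta(Y^3)\le3Y^2\Delta Y+4Y^2$ and
$\Delta(\chi Y)\le\chi\Delta Y+2Y\Delta\chi$. Therefore
\begin{equation}\label{eq:jump}
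  \E_V\Delta\Psi\le(3Y^2+M\chi)\,\E_V\Delta Y+8Y^2 .
\end{equation}
Up to time $\sigma$, there are four ways in which $\Psi$ can change.
\begin{enumerate}
\item \emph{Events of $i\in I$ with $g(\lambda_i^*)=h$.} The targets have mean total weight
$\psi$ at most $2(K+4L)$. In each copy that spikes, the reset value and the kicks add at
most $\kappa$ to $Y$. In a maximising copy, the reset also removes $h$. Hence
$\E_V\Delta Y\le2(K+4L)+4\kappa-h=-3$, and \eqref{eq:jump} gives $\E_V\Delta\Psi\le0$. The
rate of these events is thus irrelevant.

\item \emph{Events of $i\in I$ with $g(\lambda_i^*)<h$.} Their total rate is at most
$e^hY$, and \eqref{eq:jump} gives $\E_V\Delta\Psi\le(3J+8)\Psi/Y$. They contribute at most
$C\Psi$ to the drift.

\item \emph{The flow.} By \eqref{eq:flow}, $\dot Y\le4\kappa e^hY$, so $\dot\Psi\le C\Psi$.

\item \emph{Events of $i\notin I$.} These leave $I^1$ and $I^2$ unchanged. They change
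$\Psi$ only if a target lies in $I$, and then $\Delta\Psi\le(3J+4)\Psi/Y$. Hence
$\E_V\Delta\Psi\le C\Psi/M$. All four copies spike at such an event, so the spike count
$N^{00}$ of the first copy increases by one.
\end{enumerate}
Since $(1+\gamma/M)e^{-\gamma/M}\le1$, it follows that for a large constant $\gamma$ the
process
\[
  \Psi_s\exp\big(-\gamma s-\gamma N_s^{00}/M\big),
\]
stopped at $\sigma$, is a supermartingale. The supports of $\xi$ and $\eta$ are disjoint,
so $\chi_0=0$ and $\Psi_0\le(J^2+2J)^3$. On $\{\sigma>t\}$ we have $N_t^{00}\le LM$. Thus
\begin{equation}\label{eq:Psi}
  \E[\Psi_t\one_{\{\sigma>t\}}]\le(J^2+2J)^3e^{\gamma(T+L)} .
\end{equation}
We conclude that $\E|I_t^1\cap I_t^2|\le C/M+4KMe^{-M}$, which gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $Z(s)=(Z_{m,x}(s))$ consist of $M$ independent copies of the network of
Definition~\ref{def:PH}. It has the same initial law as the RMF process $\lambda$. By
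symmetry between replicas,
\begin{equation}\label{eq:sym}
  \E F(\lambda(t))-\E F(Z(t))
  =M\big[\P(\lambda_m^{M,K}(x_0,t)\in B)-\P(\lambda^K(x_0,t)\in B)\big].
\end{equation}
We must bound the left side by a constant independent of $B$.

By the inequality of arithmetic and geometric means and Lemma~\ref{lem:apriori}(b), we have
$\E\prod_x(1+Z_{m,x}(s))^{\alpha/K}\le C$ for $s\le T$. The replicas of $Z$ are
independent, so Markov's inequality provides a constant $A$ such that
\begin{equation}\label{eq:good}
  \P\Big(\sum_i\log(1+Z_i(s))>AM\Big)\le C^Me^{-\alpha AM/K}\le e^{-M},\qquad s\le T.
\end{equation}

\emph{Duhamel's formula.} Given a neuron $(n,y)$ and indices $V$ as in
Definition~\ref{def:RMF}, let $R$ be the map on states that resets $(n,y)$, and let $Q_x$
be the map that gives $(V_x,x)$ a kick from $y$. Put $\nabla_xu(z)=u(Q_xz)-u(z)$. The
processes $\lambda$ and $Z$ follow the same flow, and the jump parts of their generators
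are
\begin{align*}
  \cL u(z)&=\sum_{n,y}z_{n,y}\,\E_V\Big[u\Big(\prod_{x\ne y}Q_x\,Rz\Big)-u(z)\Big],\\
  \bar\cL_su(z)&=\sum_{n,y}\Big(z_{n,y}\big[u(Rz)-u(z)\big]
     +\beta_y(s)\sum_{x\ne y}\E_V\nabla_xu(z)\Big).
\end{align*}
In the second line, each neuron $(m,x)$ is indeed kicked from $y$ at total rate
$\sum_{n\ne m}\beta_y(s)/(M-1)=\beta_y(s)$.

Let $u_s=P_{t-s}F$, a bounded measurable function of time and state. Let $z(s)$,
$s_0\le s\le s_1\le t$, be a trajectory of the flow, and put $q(s)=\sum_iz_i(s)$.
Conditioning the RMF process on its first spike gives
\[
  u_s(z(s))=e^{-\int_s^{s_1}q}\,u_{s_1}(z(s_1))
  +\int_s^{s_1}e^{-\int_s^{s'}q}\,\big(\cL u_{s'}+q(s')u_{s'}\big)(z(s'))\diff s'.
\]
So $s\mapsto u_s(z(s))$ is absolutely continuous, with derivative $-\cL u_s(z(s))$. Apply
this between the jumps of $Z$, add the jumps, and take expectations. All terms are
integrable because $u$ is bounded and $\int_0^T|\beta|<\infty$. As $u_t=F$ and
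$\E u_0(Z(0))=\E F(\lambda(t))$, we obtain
\begin{equation}\label{eq:duhamel}
  \E F(\lambda(t))-\E F(Z(t))=\int_0^t\E\big[(\cL-\bar\cL_s)u_s(Z(s))\big]\diff s .
\end{equation}

\emph{The integrand is a sum of second differences.} Fix $s$ with $|\beta(s)|<\infty$, and
write $Z=Z(s)$ and $u=u_s$. Fix $(n,y)$, take $V$ independent of $Z$, and order the sites
$x\ne y$. Let $Z^x$ be obtained from $RZ$ by applying the kicks $Q_{x'}$ with $x'<x$. By
telescoping, the contribution of $(n,y)$ to the integrand is
\[
  \sum_{x\ne y}\E\big[Z_{n,y}\nabla_xu(Z^x)-\beta_y(s)\nabla_xu(Z)\big].
\]
Let $Z'$ be $Z$ with replica $n$ replaced by an independent copy. Then $(Z',V)$ has the law
of $(Z,V)$ and is independent of $Z_{n,y}$, whose mean is $\beta_y(s)$. The contribution
therefore equals
\begin{equation}\label{eq:key}
  \sum_{x\ne y}\E\Big[Z_{n,y}\big(\nabla_xu(Z^x)-\nabla_xu(Z')\big)\Big].
\end{equation}
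The vector $\xi=Z^x-Z'$ is supported on replica $n$ and on at most $K-2$ earlier targets.
The neuron $(V_x,x)$ is not among these, so $Q_x$ adds the same vector $\eta$, supported on
$(V_x,x)$, to $Z^x$ and to $Z'$. Hence $\nabla_xu(Z^x)-\nabla_xu(Z')$ is the second
difference in \eqref{eq:second}, at the state $z=Z'$ and the time $t-s$. Its modulus is at
most $C/M$ if $\sum_i\log(1+Z_i')\le AM$, and at most $2M$ otherwise. By \eqref{eq:good}
and the independence of $Z'$ and $Z_{n,y}$, the modulus of \eqref{eq:key} is at most
\[
  K\beta_y(s)\big(C/M+2Me^{-M}\big).
\]
Summing over $(n,y)$, we find that \eqref{eq:duhamel} has modulus at most
$C\int_0^T|\beta(s)|\diff s$. In view of \eqref{eq:sym}, this proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wp}}\label{sec:proofwp}

For nonnegative $\beta\in L^1([0,T];\R^{D_K})$, let $(\Gamma\beta)_x(t)$ be the mean state
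of a neuron at $x$ that starts from the $x$-marginal of $\mu$ and receives Poisson kicks at
rates $\beta_y$. It suffices to show that $\Gamma$ has exactly one fixed point, for every
$T$. We use the equivalent norms $\|\beta\|_\gamma=\int_0^Te^{-\gamma s}|\beta(s)|\diff s$,
$\gamma>0$.

Let $h<\infty$ and $C_h=(\kappa+h)e^h$. Since $v(h-g(v))\le he^h$, the drift of
$g(\lambda)$ is at most
\[
  \kappa e^h+\lambda(\kappa-g(\lambda))+\kappa|\beta|\le C_h-(h-\kappa)\lambda+\kappa|\beta| .
\]
We apply this to $e^{-\gamma s}g(\lambda(s))$. For a stopping time $\sigma$ of the
underlying filtration $(\mathcal F_s)$, we get on $\{\sigma<T\}$
\begin{equation}\label{eq:after}
  (h-\kappa)\,\E\Big[\int_\sigma^Te^{-\gamma s}\lambda(s)\diff s\,\Big|\,\mathcal F_\sigma\Big]
  \le e^{-\gamma\sigma}\Big(g(\lambda(\sigma))+\frac{C_h}\gamma\Big)
  +\kappa\int_\sigma^Te^{-\gamma s}|\beta(s)|\diff s .
\end{equation}
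Let $a_0=1+\sum_x\E\log(1+\lambda^K(x,0))$. Take $\sigma=0$, $h=a_0+(K+1)\kappa$ and
$\gamma=\gamma_0:=KC_h$. Summing over sites gives
\[
  (a_0+K\kappa)\|\Gamma\beta\|_{\gamma_0}\le a_0+K\kappa\|\beta\|_{\gamma_0}.
\]
So the closed set $\mathcal B=\{\beta\ge0:\|\beta\|_{\gamma_0}\le1\}$ is invariant under
$\Gamma$ and contains every fixed point. For $\beta\in\mathcal B$ we have
$\int_0^T|\beta|\le e^{\gamma_0T}$, and hence $\E\log(1+\lambda(s))\le C$ on $[0,T]$ by
Lemma~\ref{lem:apriori}(b).

Now let $h$ and $\gamma$ be free again, and take $\beta,\beta'\in\mathcal B$. Drive the two
neurons at $x$ with the same initial state and the same Poisson embeddings. The kicks
received by only one of them form a Poisson process of rate at most $|\beta-\beta'|$, and
the neurons agree before its first point $\sigma$. For both neurons, the right side of
\eqref{eq:after} is at most
\[
  e^{-\gamma\sigma}\big(\log(1+\lambda(\sigma-))+\kappa+C_h/\gamma+\kappa e^{\gamma_0T}\big).
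\]
We bound this by the sum of the same expression over all points of that process in $[0,T]$,
and use the compensation formula. Since $|\lambda-\lambda'|\le\lambda+\lambda'$ after
$\sigma$, this yields
\[
  \|\Gamma\beta-\Gamma\beta'\|_\gamma\le\frac{2K(C+C_h/\gamma)}{h-\kappa}\,\|\beta-\beta'\|_\gamma ,
\]
with $C$ independent of $h$ and $\gamma$. Choosing first $h$ and then $\gamma$ large makes
$\Gamma$ a contraction of $\mathcal B$. \qed

\subsection{Remarks on the initial states}

\begin{remark}[Exchangeability alone is not enough]\label{rem:counter}
Take $K=2$, $\tau=1$, $r=0$, $w=2$ and either choice of $\Phi$. Start all $2M$ neurons at
one random value $\zeta$, uniform on $\{1,2\}$. Under the Poisson Hypothesis the drift of a
state is at most $b+2\beta_y$. Together with Fatou's lemma, this shows that
$\beta_y(s)\to\beta_y(0)$ as $s\to0$.

Consider the event that a given neuron lies in $(1/2,3/2)$ at a small time $t$. Under the
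Poisson Hypothesis, up to probability $o(t)$, this means that the neuron started at $1$ and
has not jumped. Since $\beta_y(0)=3/2$, the event has probability
$\frac12(1-\frac52t)+o(t)$. On the other hand, Theorem~\ref{th:main} applies to the RMF
model conditionally on $\zeta$, with $\beta_y(0)=\zeta$. So the RMF probability of the event
converges, as $M\to\infty$, to $\frac12(1-2t)+o(t)$. For small $t>0$, the total variation
distance therefore does not tend to zero.
\end{remark}

\begin{remark}[A bound for exchangeable data]\label{rem:exch}
Let the initial replicas be exchangeable. Couple them with i.i.d.\ replicas of law $\mu$,
and let $d$ be the number of neurons at which the two initial states differ. Then
Theorem~\ref{th:main} holds with the bound $C(1+\E d)/M$. In particular, the rate
$1/\sqrt M$ holds as soon as $\E d=O(\sqrt M)$.

Indeed, the proof of \eqref{eq:Psi} uses the hypothesis on $z$ only through the bound
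$H_0\le(A+1)M$ in each copy. With $\eta=0$, it shows that
$|P_tF(z+\xi)-P_tF(z)|\le\E|I_t|\le C$ for any two states that obey this bound and differ at
one neuron. Suppose that $\sum_i\log(1+z_i)\le AM$ and that $\tilde z$ differs from $z$ at
$d$ neurons. If $d\le M/h$, we change them one at a time and obtain
$|P_tF(\tilde z)-P_tF(z)|\le Cd$. If $d>M/h$, the same holds because $0\le F\le M$. The
claim follows from \eqref{eq:good} at $s=0$, from \eqref{eq:sym} and from
Theorem~\ref{th:main}.
\end{remark}

\end{document}
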